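# Interactive Maximization of BP and Weakly Submodular Objectives without a Kernel on Histories

Claude

*Autonomous unpublished manuscript*

## Abstract

In interactive set-function maximization, a learner gives items to users one at a time and observes noisy marginal gains. Kernel-based guarantees assume that the gain is smooth in the user, the item, and the *history* of items already given. We ask whether smoothness in the history is needed.

To learn about one user, it is not. With smoothness in the item alone, we obtain regret $\tilde O(\sqrt{Td})$ from a single trajectory, where $d$ is the effective dimension of the items. This holds at all three approximation factors of Narang et al. (2024): weakly submodular, submodular-plus-supermodular (BP), and BP with separate feedback. The rate is optimal up to logarithms. It also gives sublinear regret on a class where the earlier bound is linear for every choice of kernel.

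To transfer knowledge between users, history smoothness does matter. Without it, no constant approximation factor is attainable even after exponentially many users, although gains are noiseless and linear in the user's context.

## 1 Introduction

Every recommendation changes the value of later ones. A film may exhaust a viewer's interest in its genre or create an appetite for its sequel. An interactive learner must discover these effects while causing them, and it cannot return a user to an earlier state.

Chen et al. (2017) treat this problem as a kernel bandit. They assume that the gain of item $v$ for a user with context $\phi$ and history $S$ has norm at most $B$ in a reproducing kernel Hilbert space (RKHS) on triples $(\phi,S,v)$. Narang et al. (2024) extend the approach from submodular to BP and weakly submodular (WS) utilities. Against an $\alpha$ fraction of the optimum, their regret is

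$$O\Big(\sqrt T\,\big(B\sqrt{\lambda d_{\rm eff}}+d_{\rm eff}\big)\Big),\qquad d_{\rm eff}=\operatorname{tr}\big(K_T(K_T+\lambda I)^{-1}\big), \tag{1}$$

where $K_T$ is the kernel matrix of the triples played.

Of the three arguments, the history is the hardest to model. It ranges over exponentially many sets, and ordinary effects such as satiation are abrupt. Yet some smoothness seems unavoidable, because a user never has the same history twice. **Is a kernel on histories actually necessary?**

| Objective and feedback | Factor $\alpha$ | With a history kernel | Without one |
|---|---|---|---|
| WS, monolithic | $1-e^{-\gamma}$ | Chen et al. ($\gamma=1$), Narang et al. | Theorem 1 |
| WS with curvature, monolithic | $(1-e^{-\gamma\zeta})/\zeta$ | Narang et al. | Theorem 2 |
| BP, monolithic | $(1-e^{-(1-\kappa^g)\kappa_f})/\kappa_f$ | Narang et al. | Theorem 2 |
| BP, separate | $\min\{1-\kappa_f/e,\,1-\kappa^g\}$ | Narang et al. | Theorem 3 |

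*Table 1: Sublinear $\alpha$-regret guarantees. Theorem 1 can pool similar users. Theorems 2 and 3 treat users individually and use their budgets.*

### 1.1 Contributions

We first show that every factor in Table 1 survives when the history kernel is removed. The earlier proofs show that the learner is nearly greedy in most rounds, which is impossible in our setting. We show that it suffices to compete with a slowly moving distribution over items, and an adversarial bandit algorithm can do so along one trajectory.

The main difficulty is to retain the curvature-dependent factors, because optimal items leave the action set once they are played. We cap the learner's probabilities and reweight each remaining optimal item by its inverse survival probability. The added weight compensates, in expectation, for the items that have left.

Second, we show that our results cannot be recovered from (1) by a better choice of kernel. Bound (1) is linear whenever the RKHS ball contains the gains of all the utilities $\min\{|S|,i\}$ (Proposition 1). Our rates are also optimal up to logarithms (Proposition 2).

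Third, we identify what is lost. Users with nearly equal gains can still be pooled. But for contexts in $\mathbb R^n$, linearity of the gains in the context does not yield any constant factor, even with $2^{\Omega(n)}$ users (Theorem 4).

### 1.2 Background and Other Related Work

The greedy factors come from Nemhauser et al. (1978), Conforti and Cornuéjols (1984), Das and Kempe (2011), Bian et al. (2017), and Bai and Bilmes (2018). The separate-feedback factor builds on Sviridenko et al. (2017) and on distorted greedy (Harshaw et al., 2019; Liu et al., 2022). We take these factors as benchmarks and do not claim that they are optimal. Pedramfar and Aggarwal (2027) determine optimal offline factors for a related class.

Streeter and Golovin (2008) run one no-regret learner for each position in the set. Like later adversarial submodular bandits (Pasteris et al., 2024; Wan and Zhang, 2026; Nikolaou and Terzi, 2026), their method learns by building many sets. Ours learns while building one. Rested rotting bandits (Seznec et al., 2019) also use one trajectory, but there an arm's reward depends only on its own count. For general history-dependent rewards, sublinear policy regret is impossible (Arora et al., 2012). Replacing best responses by no-regret play is a familiar idea in convex optimization (Abernethy and Wang, 2017).

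Our learning tools are adaptations of known ones:

- The optimistic regularized estimator follows work on adversarial kernel bandits (Neu et al., 2024; Iwazaki, 2026; Zhang et al., 2026).
- Algorithm 1 uses specialists with start times (Freund et al., 1997; Adamskiy et al., 2016).
- Algorithm 2 uses fixed share (Herbster and Warmuth, 1998; Cesa-Bianchi et al., 2012) and capping (Warmuth and Kuzmin, 2008). Its cap schedule is that of residual random greedy (Buchbinder et al., 2014).

We prove the versions that we need.

## 2 Problem Formulation

There are $n\ge2$ items, forming a set $V$, and $m$ users. User $q$ has an unknown monotone non-decreasing normalized (MNN) utility $h_q$. Its gains $h_q(v|S)=h_q(S\cup\{v\})-h_q(S)$ lie in $[0,1]$. The user arrives $T_q$ times, where $1\le T_q\le n$, and we call $T_q$ the budget. The arrival order is arbitrary but fixed in advance. Each of the $T=\sum_qT_q$ rounds proceeds as follows.

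1. A user $q$ arrives with history $S$.
2. The learner irrevocably adds an item $v\notin S$ to that history.
3. The learner receives one of two kinds of feedback.
   - *Monolithic:* $y=h_q(v|S)+\epsilon$.
   - *Separate*, when $h_q=f_q+g_q$: $y_f=f_q(v|S)+\epsilon_f/2$ and $y_g=g_q(v|S)+\epsilon_g/2$.

Given the past and $v$, each noise variable has mean zero and variance at most one. Let $S_q$ be the final set of user $q$, and let $S_q^*$ be an optimal set of size $T_q$. The regret is

$$\mathcal R_\alpha(T)=\sum_q\big[\alpha_q h_q(S_q^*)-h_q(S_q)\big].$$

For $\gamma,\zeta\in[0,1]$, an MNN function is **$(\gamma,\zeta)$-WS** if

$$\sum_{v\in A\setminus S}h(v|S)\ge\gamma\big(h(A\cup S)-h(S)\big)\quad\text{and}\quad h(v|S')\ge(1-\zeta)h(v|S)$$

for all $A$, all $S\subseteq S'$, and, in the second inequality, all $v\notin S'$. We read $(1-e^{-\gamma\zeta})/\zeta$ as $\gamma$ when $\zeta=0$.

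A function is **BP** if $h=f+g$, where $f$ is MNN submodular and $g$ is MNN supermodular. Its curvatures are the least $\kappa_f,\kappa^g\in[0,1]$ such that, for all $v$,

$$f(v|V\setminus\{v\})\ge(1-\kappa_f)f(v),\qquad g(v)\ge(1-\kappa^g)\,g(v|V\setminus\{v\}).$$

For $S\subseteq S'\not\ni v$, these give $h(v|S)\ge(1-\kappa^g)h(v|S')$ and $h(v|S')\ge(1-\kappa_f)h(v|S)$. Hence a BP function is $(1-\kappa^g,\kappa_f)$-WS.

**Assumption 1 (item smoothness).** For each user $q$ and history $S$ with $|S|<T_q$, the learner knows vectors $x_v$ of norm at most one in a Hilbert space. They may depend on $(q,S)$. There is an unknown $\theta_{q,S}$, of norm at most a known $B$, with

$$h_q(v|S)=\langle\theta_{q,S},x_v\rangle\qquad\text{for all }v\notin S.$$

The assumption places no relation between the vectors $\theta_{q,S}$. The earlier RKHS assumption, for a kernel bounded by one, is the special case in which they are all equal.

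**Definition 1.** For a distribution $p$ on $V\setminus S$, let $\Sigma_p=\sum_vp(v)\,x_v\otimes x_v$. An *item dimension* is a known non-decreasing function $d(\tau)\ge1$ such that $\operatorname{tr}\big(\Sigma_p(\Sigma_p+I/\tau)^{-1}\big)\le d(\tau)$ for all $q,S,p$ and $\tau\ge1$.

One may always take $d(\tau)=1+3\Gamma_{\lceil\tau\rceil}$. Here $\Gamma_t$ is the maximum information gain, the largest $\ln\det(I+\sum_{i\le t}x_{v_i}\otimes x_{v_i})$ at any fixed $(q,S)$, with repetitions allowed. Appendix B.1 verifies this and the following examples.

**Vignette 1 (Genres).** Items come in $d$ types, and the utility is any function of the numbers of items of each type. One-hot features give $B=\sqrt d$ and $d(\tau)=d$.

**Vignette 2 (Unknown response curves).** Items have known attributes $a_1(v),\dots,a_L(v)\in[0,1]$, and

$$h(S)=\frac1L\sum_{i=1}^L\psi_i\Big(\sum_{v\in S}a_i(v)\Big).$$

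Each $\psi_i$ is unknown, non-decreasing, 1-Lipschitz, zero at zero, and either concave or convex. Kinks are allowed. Then $h$ is BP, $B=1$, and $d(\tau)=2\sqrt{L\tau}+L$.

## 3 Offline Algorithm Robustness

Earlier analyses charge the learner for its *pointwise slack*, the gap between the best available gain and the gain it receives. Under Assumption 1, this can be linear for every learner.

To see this, take one user with budget $k$, and $k$ items of each of two types. Let $h(S)=(2|S|+\xi(n_1,n_2))/3$, where $n_1,n_2$ count the types in $S$. Set $\xi(0,0)=0$, and let the other values of $\xi$ be independent fair bits. All gains lie in $[1/3,1]$, so $\gamma\ge1/3$. Each choice is between two unseen bits, so the expected total pointwise slack is $k/12$.

We therefore use a weaker notion. Fix $h$, a budget $k$, and a set $O$ with $|O|=k$. A *selection process* draws $v_j$ from a distribution $p_j$ on $V\setminus S_{j-1}$, where $S_j=\{v_1,\dots,v_j\}$. The distribution is *predictable*, meaning that it is determined by the past $\mathcal F_{j-1}$. Write $\Delta_j(v)=h(v|S_{j-1})$. For weights $w_j$, comparators $u_j$, and scores $\pi_j$, define the **averaged slack**

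$$\operatorname{Sl}(w,u,\pi)=\mathbb E\sum_{j=1}^kw_j\langle u_j-p_j,\pi_j\rangle .$$

Its terms may be negative. The lemmas of this section are proved in Appendix A.

### 3.1 Greedy Selection on Average

**Lemma 1.** Let $h$ be $(\gamma,1)$-WS, $u_j=\mathbf 1_O/k$, and $w_j=(1-\gamma/k)^{k-j}$. Every selection process satisfies

$$\mathbb E h(S_k)\ge(1-e^{-\gamma})h(O)-\operatorname{Sl}(w,u,\Delta).$$

This comparator keeps mass on items that have already been played, so its analysis loses a constant even for modular $h$. To use curvature, we must move that mass. Put

$$c_j=\frac1{k-j+1},\qquad P_j=\{\text{distributions on }V\setminus S_{j-1}\text{ with all entries at most }c_j\}.$$

A process is **capped** if $p_j\in P_j$ for all $j$.

**Lemma 2.** For every capped process there are predictable $u_j\in P_j$ such that, on every sample path,

$$\sum_{j=2}^k\|(u_j-u_{j-1})^+\|_1\le3(1+\ln k). \tag{2}$$

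Moreover, if $h$ is $(\gamma,\zeta)$-WS and $w_j=(1-\gamma\zeta/k)^{k-j}$, then

$$\mathbb Eh(S_k)\ge\frac{1-e^{-\gamma\zeta}}{\zeta}\,h(O)-\operatorname{Sl}(w,u,\Delta)-2\sqrt k.$$

The greedy item may change at every step, but this comparator travels only a logarithmic distance. That makes it possible to track.

### 3.2 Distorted BP Selection on Average

Let $h=f+g$ be BP. Let $l$ be modular with $0\le l(v)\le f(v|V\setminus\{v\})$, and let $D_j=(1-1/k)^{k-j}$. For $v\notin S_{j-1}$, define

$$\pi_j(v)=D_jf(v|S_{j-1})+g(v|S_{j-1})+(1-D_j)\,l(v). \tag{3}$$

Note that $0\le\pi_j(v)\le\Delta_j(v)\le1$.

**Lemma 3.** For every capped process, the comparators of Lemma 2 satisfy

$$\mathbb Eh(S_k)\ge\Big(1-\frac1e\Big)f(O)+\frac{l(O)}e+(1-\kappa^g)g(O)-\operatorname{Sl}(\mathbf 1,u,\pi)-2\sqrt k.$$

## 4 No-Regret Single Feedback

### 4.1 The MNN-EXP Algorithms

Both algorithms use one subroutine, which sees only the current observation. Given a time scale $\tau\ge1$, set

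$$d=d(\tau),\qquad\eta=\frac1{3\sqrt{\tau d}},\qquad\delta=(5B+3)\sqrt{d/\tau}.$$

> **Update$(p,\hat v,y,b)$.** The inputs are the sampling distribution, the item played, the observation, and a known offset vector.
> 1. Let $A=(\Sigma_p+I/\tau)^{-1}$. For each available $v$, let $s(v)=\langle x_v,Ax_v\rangle$ and $\hat\mu(v)=y\langle x_v,Ax_{\hat v}\rangle$.
> 2. Let $z(v)=\min\{1,\eta\hat\mu(v)\}+\eta b(v)+\eta B\sqrt{s(v)/\tau}+\eta^2s(v)/2$.
> 3. Return $\rho(v)=z(v)-\ln\langle p,e^z\rangle$.

By construction, $\langle p,e^\rho\rangle=1$. Clipping removes the need for forced exploration, which could violate the caps. A call can be implemented with the $n\times n$ item Gram matrix, so its cost does not grow with time.

**Lemma 4.** Suppose that $\delta\le1$ and $\hat v\sim p$. Suppose also that $\mathbb E[y\mid\hat v]=\langle\theta,x_{\hat v}\rangle$ with $\|\theta\|\le B$, and that $\mathbb E[y^2\mid\hat v]\le2$. If $\pi(v)=\langle\theta,x_v\rangle+b(v)$ lies in $[0,1]$ for all available $v$, then each such $v$ satisfies

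$$\mathbb E\rho(v)\ge\eta\big(\pi(v)-\langle p,\pi\rangle-\delta\big).$$

The first algorithm takes a partition of the users into $N$ groups, which may be singletons. It does not need their budgets.

> **Algorithm 1: MNN-EXP.** Set $\tau=T/N$. For each group $G$, initialize $W_G(v,i)=1$ for $v\in V$ and $i\in[n]$. When a user of $G$ makes its $j$-th visit, with history $S$:
> 1. Draw $\hat v$ from $p(v)\propto\sum_{i\le j}W_G(v,i)$ on $V\setminus S$.
> 2. Observe $y$ and compute $\rho=\text{Update}(p,\hat v,y,0)$.
> 3. Multiply $W_G(v,i)$ by $e^{\rho(v)}$ for all $v\notin S$ and $i\le j$.

The second algorithm runs separately for each user.

> **Algorithm 2: MNN-EXP-Capped.** Set $k=\tau=T_q$ and $\omega_1\equiv1/n$. At visit $j$:
> 1. Let $p_j(v)=\min\{c_j,\nu\,\omega_j(v)\}$ on $V\setminus S_{j-1}$, with $\nu$ chosen to give total mass one.
> 2. Draw $v_j\sim p_j$.
> 3. Observe $y$ and compute $\rho_j=\text{Update}(p_j,v_j,y,0)$.
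> 4. Set $\omega_{j+1}=\frac k{k+1}\,p_je^{\rho_j}+\frac1{(k+1)n}$, where the first term is zero on $S_{j-1}$.

A suitable $\nu$ exists because $(n-j+1)c_j\ge1$. Neither algorithm needs the submodularity ratio or any curvature.

**Lemma 5.** Run Algorithm 2 with any feedback and offsets that, given the past, satisfy the hypotheses of Lemma 4 on $y$ and $\pi_j$. For deterministic $0\le w_1\le\dots\le w_k\le1$ and predictable $u_j\in P_j$ satisfying (2),

$$\operatorname{Sl}(w,u,\pi)\le\delta k+\frac{1+(4+3\ln k)\ln(n(k+1))}{\eta}=O\big((B+\ln^2n)\sqrt{k\,d(k)}\big).$$

Lemmas 4 and 5 are proved in Appendix B.

### 4.2 Theoretical Guarantees

**Theorem 1.** Let Assumption 1 hold, and let every $h_q$ be $(\gamma,1)$-WS. Suppose that users in the same group have equal budgets and have gains that differ by at most $\varepsilon$. For $\alpha=1-e^{-\gamma}$, Algorithm 1 satisfies

$$\mathbb E\,\mathcal R_\alpha(T)\le(5B+3+6\ln n)\sqrt{NT\,d(T/N)}+2\varepsilon T .$$

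*Proof.* Regret is at most $T$, so we may assume $\delta\le1$. Fix a group $G$ with budget $k$ and $T_G$ rounds. Let $O$ be an optimal set for one member. Then $h_q(O)\ge h_q(S_q^*)-2\varepsilon k$ for every $q\in G$.

Since $\langle p,e^\rho\rangle=1$, the total of $W_G$ remains $n^2$. So the sum of $\rho(o)$, over the rounds that update $W_G(o,i)$, is at most $2\ln n$. Whether a round updates this weight is predictable. Lemma 4 therefore gives, for $o\in O$ and $i\le k$,

$$\mathbb E\sum_{q\in G}\sum_{j=i}^k\big(\Delta_{q,j}(o)-\langle p_{q,j},\Delta_{q,j}\rangle\big)\le\frac{2\ln n}\eta+\delta T_G .$$

Here we have also included the visits at which $o$ is already in the history. Their terms are non-positive.

Take the convex combination over $i$ with coefficients $w_1,w_2-w_1,\dots,w_k-w_{k-1}$, using the weights of Lemma 1. Then average over $o\in O$. The left side becomes the total averaged slack of the group. Apply Lemma 1 to each user and sum over groups. ∎

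**Theorem 2.** Let Assumption 1 hold and let the budgets be known. Algorithm 2 satisfies

$$\mathbb E\,\mathcal R_\alpha(T)\le O\Big((B+\ln^2n)\sum_q\sqrt{T_q\,d(T_q)}\Big)\le O\big((B+\ln^2n)\sqrt{mT\,d(T)}\big) \tag{4}$$

in each of the following cases:

(a) $h_q$ is $(\gamma_q,\zeta_q)$-WS and $\alpha_q=(1-e^{-\gamma_q\zeta_q})/\zeta_q$.

(b) $h_q$ is BP and $\alpha_q=(1-e^{-(1-\kappa_q^g)\kappa_{q,f}})/\kappa_{q,f}$.

*Proof.* Each user's process is capped. Apply Lemma 2 with $O=S_q^*$, and bound the slack by Lemma 5 with $\pi_j=\Delta_j$. Summing over users and applying Cauchy–Schwarz proves (a). Part (b) follows because a BP function is $(1-\kappa^g,\kappa_f)$-WS. ∎

For one user, (4) is useful even under the earlier assumption. It scales with the square root of the maximum information gain, whereas the worst-case form of (1) scales linearly with it.

## 5 No-Regret Separate Feedback

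**Assumption 2.** The gains of $f_q$ and of $g_q$ each satisfy Assumption 1, with the same features and with norm bounds summing to $B$. The learner knows $T_q$ and a modular function $l_q$ with $0\le l_q(v)\le f_q(v|V\setminus\{v\})$.

The choice $l_q=0$ is always allowed, and $l_q$ need not be smooth.

> **Algorithm 3: MNN-EXP-Separate.** Replace step 3 of Algorithm 2 by
> $$\rho_j=\text{Update}\big(p_j,\;v_j,\;D_jy_f+y_g,\;(1-D_j)l_q\big).$$

**Theorem 3.** Let every $h_q$ be BP and let Assumption 2 hold. Algorithm 3 satisfies (4) with $\alpha_q=\min\{1-1/e,\,1-\kappa_q^g\}$. If $l_q(v)=f_q(v|V\setminus\{v\})$, it satisfies (4) with $\alpha_q=\min\{1-\kappa_{q,f}/e,\,1-\kappa_q^g\}$.

*Proof.* The observation $D_jy_f+y_g$ has variance at most one. Its mean lies in $[0,1]$ and is linear in $x_v$, with a coefficient of norm at most $B$. Adding the offset gives the score (3). Combine Lemmas 3 and 5 with $O=S_q^*$. For the second claim, use $l_q(O)\ge(1-\kappa_{q,f})f_q(O)$. ∎

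## 6 Lower Bounds

The proofs for this section are in Appendix C. We first show that no history kernel makes (1) useful for unknown satiation points.

**Proposition 1.** Consider one user with budget $T$ and any kernel on pairs $(S,v)$. Suppose that the gain functions of $\min\{|S|,i\}$, for $i=1,\dots,T$, all have RKHS norm at most $B$. For every trajectory and every $\lambda>0$,

$$\sqrt T\big(B\sqrt{\lambda d_{\rm eff}}+d_{\rm eff}\big)\ge T/8 .$$

Vignette 2 contains these functions, scaled by $1/L$, as soon as one attribute is identically one. For fixed $L$, bound (1) is then linear on that class for every kernel, while Theorem 2 gives $\tilde O(T^{3/4})$.

Next, the standard bandit lower bound (Auer et al., 2002) applies at every fixed factor. Arbitrary dependence on the history thus costs at most logarithmic factors relative to modular utilities.

**Proposition 2.** Let $\alpha\in(0,1]$, and let $d\ge4/\alpha$ and $T/N\ge d$ be integers. Suppose that $N$ groups of identical users receive $T/N$ rounds each. Every learner has $\mathbb E\,\mathcal R_\alpha(T)\ge\frac{\alpha^2}4\sqrt{dNT}$ on some modular instance with $d$ item types, $B=1$, and standard Gaussian noise.

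Finally, one might hope to replace the number of groups by the dimension of the contexts. This is impossible.

**Theorem 4.** For every $\alpha\in(0,1]$ there is $c>0$ such that the following holds for infinitely many $n$. There are $m=2^{cn}$ known unit contexts $\phi_q\in\mathbb R^n$, a common budget $k$, and a distribution over families of MNN submodular utilities on $n$ items, with two properties.

(a) Whenever $|S|<k$ and $v\notin S$, there is $\theta_{S,v}$ with $\|\theta_{S,v}\|\le\sqrt n$ and $h_q(v|S)=\langle\theta_{S,v},\phi_q\rangle$ for all $q$.

(b) Every learner has $\mathbb E\,\mathcal R_\alpha(T)\ge\alpha T/8$, under any arrival order and with noiseless feedback.

The exponent is nearly sharp. Partition the unit sphere into $(O(\sqrt n/\varepsilon))^n$ cells of diameter $\varepsilon/\sqrt n$, and group users by cell. Under (a), Theorem 1 with one-hot item features gives $(1-1/e)$-regret at most $3\varepsilon T$ once there are $2^{O(n\log(n/\varepsilon))}$ users.

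## 7 Discussion

A history kernel has been used for two purposes: learning along one user's trajectory, and carrying information between users. The first does not need it, because weak submodularity turns low regret against a slowly moving comparator into a guarantee on the final set. For the second, some structure beyond smoothness at each fixed history is necessary.

**Limitations and Future Work.** Our guarantees hold in expectation, and we report no experiments. Theorems 2 and 3 need known budgets and do not pool users. Theorem 1 has neither restriction, but it does not use curvature. We do not know whether one algorithm can combine all three features at the $\sqrt T$ rate.

## Appendix A. Proofs from Section 3

For $a\in[0,1]$, weights $w_j=(1-a/k)^{k-j}$, and any sequence with $X_0=0$,

$$\sum_{j=1}^kw_j\Big(X_j-X_{j-1}+\frac akX_{j-1}\Big)=X_k,\qquad\frac1k\sum_{j=1}^kw_j\ge\frac{1-e^{-a}}a. \tag{5}$$

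The first sum telescopes, and the second is geometric. At $a=0$, the last quotient is read as one. Write $H_j=\mathbb Eh(S_j)$, so that $\mathbb E\langle p_j,\Delta_j\rangle=H_j-H_{j-1}$.

### A.1 Proof of Lemma 1

Weak submodularity and monotonicity give $\mathbb E\langle u_j,\Delta_j\rangle\ge\frac\gamma k(h(O)-H_{j-1})$. Substitute this into the averaged slack, and apply (5) with $a=\gamma$ and $X=H$. ∎

### A.2 Proof of Lemma 2

**Step 1: survival weights.** For $o\in O$ and $1\le i\le j\le k$, define

$$Z_{i,j}(o)=\mathbf 1[o\notin S_{j-1}]\prod_{t=i}^{j-1}\frac1{1-p_t(o)},\qquad Z_j=Z_{1,j}.$$

These are well defined, because $p_t\le1/2$ for $t<k$. An available item survives step $t$ with conditional probability $1-p_t(o)$. Hence $Z_{i,j}(o)$ is a martingale in $j$, and

$$\mathbb E[Z_{i,j}(o)\mid\mathcal F_{i-1}]=\mathbf 1[o\notin S_{i-1}],\qquad\mathbb EZ_j(o)=1. \tag{6}$$

Let $\tilde u_j=Z_j/k$ on $O$, and zero elsewhere. Since $c_1=1/k$ and $c_j/(1-c_j)=c_{j+1}$, induction gives $\tilde u_j\le c_j$.

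The total mass $M_j$ of $\tilde u_j$ is a martingale with $M_1=1$, and

$$M_{j+1}=\sum_{o\in O}\frac{\tilde u_j(o)}{1-p_j(o)}-\frac{\tilde u_j(v_j)}{1-p_j(v_j)}.$$

The first term is determined by $\mathcal F_{j-1}$, and the second lies in $[0,c_{j+1}]$. Therefore $\operatorname{Var}M_j\le\frac14\sum_{i=2}^jc_i^2\le c_j$. This gives

$$\sum_{j=1}^k\mathbb E|M_j-1|\le\sum_{j=1}^k\sqrt{c_j}\le2\sqrt k. \tag{7}$$

**Step 2: normalization.** For real $\sigma$, let

$$u_j^\sigma(o)=\min\{c_j,\,(\tilde u_j(o)+\sigma)^+\}\quad\text{for }o\in O\setminus S_{j-1},$$

and let $u_j^\sigma$ vanish elsewhere. Its mass increases continuously from zero to $c_j|O\setminus S_{j-1}|\ge1$. Let $\sigma_j$ be the least value giving mass one, and put $u_j=u_j^{\sigma_j}$. This vector is predictable and belongs to $P_j$.

All coordinates are monotone in $\sigma$, so

$$\|u_j^\sigma-u_j\|_1=\big|\,\|u_j^\sigma\|_1-1\big|. \tag{8}$$

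Taking $\sigma=0$ gives $\|\tilde u_j-u_j\|_1=|M_j-1|$. By (7), for any weights and scores in $[0,1]$,

$$\operatorname{Sl}(w,\tilde u,\pi)\le\operatorname{Sl}(w,u,\pi)+2\sqrt k. \tag{9}$$

**Step 3: path length.** Pass from $u_j$ to $u'=u_{j+1}^{\sigma_j}$ in three moves.

1. Raise the cap to $c_{j+1}$. At most $1/c_j$ coordinates change, each by at most $c_{j+1}-c_j=c_jc_{j+1}$.
2. Delete coordinate $v_j$, whose value is at most $c_{j+1}$.
3. Replace $\tilde u_j$ by $\tilde u_{j+1}$ on the remaining coordinates. Clipping is 1-Lipschitz, so the total change is at most $\sum_op_j(o)\,\tilde u_j(o)/(1-p_j(o))\le c_{j+1}$.

Thus $\|u'-u_j\|_1\le3c_{j+1}$. The mass of $u'$ is then within $3c_{j+1}$ of one, so (8) gives $\|u_{j+1}-u'\|_1\le3c_{j+1}$. Since $u_j$ and $u_{j+1}$ have equal mass, $\|(u_{j+1}-u_j)^+\|_1\le3c_{j+1}$. Summing proves (2).

**Step 4: the value of the comparator.** Let $Y_j=\sum_{i<j}\mathbf 1[v_i\in O]\,\Delta_i(v_i)$. Add the items of $S_{j-1}\setminus O$ to $O$ in their order of selection. Curvature gives

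$$h(O\cup S_{j-1})\ge h(O)+(1-\zeta)\big(h(S_{j-1})-Y_j\big).$$

By weak submodularity,

$$\sum_{o\in O}\Delta_j(o)\ge\gamma\big(h(O)-\zeta h(S_{j-1})-(1-\zeta)Y_j\big). \tag{10}$$

The survival weights cancel the last term. Since $Z_{i,j}-Z_{i+1,j}=p_iZ_{i,j}$ for $i<j$,

$$Z_j(o)=\mathbf 1[o\notin S_{j-1}]+\sum_{i<j}p_i(o)Z_{i,j}(o).$$

Whenever $Z_{i,j}(o)>0$, curvature gives $\Delta_j(o)\ge(1-\zeta)\Delta_i(o)$. Also, $p_i(o)\Delta_i(o)$ is determined by $\mathcal F_{i-1}$. So (6) yields

$$\mathbb E\sum_{o\in O}Z_j(o)\Delta_j(o)\ge\mathbb E\sum_{o\in O}\Delta_j(o)+(1-\zeta)\sum_{i<j}\mathbb E\sum_{o\in O}p_i(o)\Delta_i(o).$$

The final double sum equals $\mathbb EY_j$. Using (10) and $\gamma\le1$, we obtain

$$\mathbb E\langle\tilde u_j,\Delta_j\rangle\ge\frac\gamma k\big(h(O)-\zeta H_{j-1}\big).$$

Now (5), with $a=\gamma\zeta$, gives $\operatorname{Sl}(w,\tilde u,\Delta)\ge\frac{1-e^{-\gamma\zeta}}\zeta h(O)-H_k$. Apply (9). ∎

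### A.3 Proof of Lemma 3

The function $f_1=f-l$ is MNN and submodular. On available items,

$$\pi_j(v)=D_jf_1(v|S_{j-1})+l(v)+g(v|S_{j-1}).$$

For available $o\in O$, we have $Z_j(o)\ge1$ and $g(o|S_{j-1})\ge g(o)$. Hence

$$k\langle\tilde u_j,\pi_j\rangle\ge D_j\big(f_1(O)-f_1(S_{j-1})\big)+\sum_{o\in O}Z_j(o)\big(l(o)+g(o)\big).$$

By (6), the last sum has expectation $l(O)+\sum_{o\in O}g(o)$, which is at least $l(O)+(1-\kappa^g)g(O)$.

With $X_j=\mathbb Ef_1(S_j)$, the learner's total score is

$$\mathbb E\sum_j\langle p_j,\pi_j\rangle=\sum_jD_j(X_j-X_{j-1})+\mathbb E\big[l(S_k)+g(S_k)\big].$$

Subtract and apply (5) with $a=1$. This gives

$$\operatorname{Sl}(\mathbf 1,\tilde u,\pi)\ge(1-1/e)f_1(O)+l(O)+(1-\kappa^g)g(O)-H_k.$$

Substitute $f_1=f-l$ and apply (9). ∎

## Appendix B. Proofs from Sections 2 and 4

### B.1 Item dimensions

**Information gain.** The trace in Definition 1 increases with $\tau$, so assume that $\tau$ is an integer. Work in the span of the features. Start from $Q_0=I$, and set $Q_i=Q_{i-1}+x_{v_i}\otimes x_{v_i}$, where $v_i$ maximizes $\langle x_v,Q_{i-1}^{-1}x_v\rangle$.

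These maxima $\beta_i\le1$ are non-increasing, and

$$\sum_{i\le\tau}\beta_i\le2\sum_{i\le\tau}\ln(1+\beta_i)=2\ln\det Q_\tau\le2\Gamma_\tau.$$

Thus $\langle x_v,Q_\tau^{-1}x_v\rangle\le2\Gamma_\tau/\tau$ for all $v$. The trace is at most

$$\ln\det(I+\tau\Sigma_p)\le\ln\det(Q_\tau+\tau\Sigma_p)\le\ln\det Q_\tau+\tau\operatorname{tr}(Q_\tau^{-1}\Sigma_p)\le3\Gamma_\tau,$$

where the middle step uses concavity of $\ln\det$.

**The vignettes.** The operator $\Sigma_p(\Sigma_p+I/\tau)^{-1}$ is bounded above by both $I$ and $\tau\Sigma_p$. Suppose that every feature is within squared distance $\varepsilon$ of an $r$-dimensional subspace. Splitting the trace between that subspace and its complement bounds it by $r+\tau\varepsilon$. This covers Vignette 1.

For Vignette 2, use $L^2([L]\times[0,1])$ with the uniform probability measure. Set

$$x_v(i,t)=\mathbf 1[t\le a_i(v)],\qquad\theta_S(i,t)=\psi_i'\Big(t+\sum_{v\in S}a_i(v)\Big).$$

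Both have norm at most one, and their inner product is $h(v|S)$. Functions that are constant on each of $R$ equal intervals, for each $i$, give $r=LR$ and $\varepsilon=1/R$. Take $R=\lceil\sqrt{\tau/L}\rceil$. ∎

### B.2 Proof of Lemma 4

Let $\mu(v)=\langle\theta,x_v\rangle$. We have $s(v)\le\tau$ and $\langle p,s\rangle\le d$. Since $A\Sigma_p=I-A/\tau$, Cauchy–Schwarz gives

$$|\mathbb E\hat\mu(v)-\mu(v)|=\frac{|\langle x_v,A\theta\rangle|}\tau\le B\sqrt{s(v)/\tau}.$$

Also, $\mathbb E\hat\mu(v)^2\le2\langle x_v,A\Sigma_pAx_v\rangle\le2s(v)$.

For all real $t$, we have $\min\{1,t\}\ge t-t^2/4$. The two moment bounds therefore imply

$$\mathbb Ez(v)\ge\eta\pi(v). \tag{11}$$

For all real $t$, we also have $e^{\min\{1,t\}}\le1+t+t^2$. Hence

$$\mathbb Ee^{z(v)}\le e^{\eta\pi(v)+r(v)},\qquad r(v)=2\eta B\sqrt{s(v)/\tau}+\tfrac52\eta^2s(v).$$

The choice of $\eta$ and the condition $\delta\le1$ give $\eta\pi(v)\le1/3$ and $r(v)\le2/3$. Using $e^t\le1+t+t^2$ on $[0,1]$,

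$$\mathbb Ee^{z(v)}\le1+\eta\pi(v)+\eta^2+\tfrac73r(v).$$

Average under $p$ and apply Jensen's inequality to the logarithm and the square root:

$$\mathbb E\ln\langle p,e^z\rangle\le\eta\Big(\langle p,\pi\rangle+\tfrac{14}3B\sqrt{d/\tau}+\eta+\tfrac{35}6\eta d\Big)\le\eta\big(\langle p,\pi\rangle+\delta\big).$$

The last step uses $\eta\le\eta d=\frac13\sqrt{d/\tau}$. Subtract this from (11). ∎

### B.3 Proof of Lemma 5

The slack is at most $k$, so assume $\delta\le1$. On available items, write $\ln(p_j/\omega_j)=\ln\nu-\xi$. Here $\xi\ge0$, and $\xi(v)>0$ only if $p_j(v)=c_j\ge u_j(v)$. Therefore

$$\langle u_j,\ln(p_j/\omega_j)\rangle\ge\langle p_j,\ln(p_j/\omega_j)\rangle\ge0,$$

since the middle quantity is a relative entropy.

Step 4 of the algorithm gives $\ln\omega_{j+1}\ge\ln p_j+\rho_j-1/k$ on available items. It follows that

$$\langle u_j,\rho_j\rangle\le\langle u_j,\ln\omega_{j+1}-\ln\omega_j\rangle+1/k.$$

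Every entry of $-\ln\omega_j$ lies in $[0,\Lambda]$, where $\Lambda=\ln(n(k+1))$. Multiply by $w_j$ and sum by parts, with $w_0u_0=0$:

$$\sum_jw_j\langle u_j,\rho_j\rangle\le1+\Lambda\sum_j\|(w_ju_j-w_{j-1}u_{j-1})^+\|_1\le1+\Lambda(4+3\ln k).$$

The last step uses (2) and the fact that the weights increase by at most one in total. Since $u_j$ is predictable, Lemma 4 shows that the left side has expectation at least $\eta(\operatorname{Sl}(w,u,\pi)-\delta k)$. ∎

## Appendix C. Proofs from Section 6

### C.1 Proof of Proposition 1

Along any trajectory, the gains of $\min\{|S|,i\}$ form the vector $\chi_i\in\mathbb R^T$ consisting of $i$ ones followed by zeros. Put $\chi_0=0$. The norm bound implies $\chi_i=K_T^{1/2}a_i$ for some $a_i$ with $\|a_i\|\le B$.

Let $E$ be the span of the eigenvectors of $K_T$ with eigenvalue above $\lambda$, and let $r=\dim E$. Then $d_{\rm eff}\ge r/2$, and every $\chi_i$ is within distance $B\sqrt\lambda$ of $E$.

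- If $r>T/2$, then $d_{\rm eff}\ge T/4$.
- If $r=0$, let $\mu\le\lambda$ be the top eigenvalue. Then $T=\|\chi_T\|^2\le\mu B^2$ and $d_{\rm eff}\ge\mu/(2\lambda)$. So $B^2\lambda d_{\rm eff}\ge T/2$.
- Otherwise, let $\ell=\lfloor T/(2r)\rfloor\ge T/(4r)$. The $2r$ vectors $\chi_{i\ell}-\chi_{(i-1)\ell}$ are orthogonal, with squared length $\ell$. Their squared projections onto $E$ sum to at most $r\ell$. So one of them has squared distance at least $\ell/2$ from $E$. Hence $4\lambda B^2\ge\ell/2$, and $B^2\lambda d_{\rm eff}\ge T/64$.

Each case gives the claim. ∎

### C.2 Proof of Proposition 2

Let $\tau=T/N$ and $\varepsilon=\frac\alpha2\sqrt{d/\tau}$. Take $\tau$ items of each type, with one-hot features. Each group independently draws a uniform special type. Items of that type have gain $\varepsilon$, and all others have gain zero.

Fix a group and the draws of the other groups. Let $n_i$ count this group's plays of type $i$. Let $\mathbb P_i$ be the law when $i$ is special, and let $\mathbb P_0$ be the law when all its gains vanish. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\varepsilon^2\mathbb E_0n_i/2$. Pinsker's and Jensen's inequalities give

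$$\frac1d\sum_i\mathbb E_in_i\le\frac\tau d+\frac{\varepsilon\tau}2\sqrt{\frac\tau d}\le\frac{\alpha\tau}2.$$

The group's expected regret is thus at least $\alpha\varepsilon\tau/2=\frac{\alpha^2}4\sqrt{d\tau}$. Sum over groups. ∎

### C.3 Proof of Theorem 4

We combine many nearly disjoint capacity constraints and then truncate, in the spirit of Balcan and Harvey (2011). The symbols below are local to this proof. Fix $M=\lceil16/\alpha\rceil$. For a large integer $r$, set

$$m=2^r,\qquad k=Mr,\qquad s=2M^2r,\qquad L=4M^2,\qquad a=LMk.$$

Let $V=[a]\times[b]$, where $b$ will depend only on $M$. Then $n=4M^4br$, so $m=2^{cn}$ with $c=1/(4M^4b)$.

**Contexts.** For each user $q$, form $A_q$ by independently choosing one uniform item from each of the $a$ rows. Call $q$ *heavy* for $S$ if $|S\cap A_q|\ge r$. For fixed $S$, this has probability at most $2^{|S|}b^{-r}$. We need two properties:

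(i) $|A_q\cap A_{q'}|<r$ for $q\ne q'$.

(ii) Every set of at most $s$ items has fewer than $L$ heavy users.

Property (i) fails with probability at most $m^22^ab^{-r}=(4\cdot2^{4M^4}/b)^r$. It suffices to check (ii) on sets of size exactly $s$. Since $rL=2s$, it fails with probability at most

$$\binom{ab}s\,m^L\,(2^sb^{-r})^L\le(8eM^22^L/b)^s .$$

For a large enough constant $b$, both bounds are below $1/2$. Fix sets satisfying (i) and (ii), and put $\phi_q=\mathbf 1_{A_q}/\sqrt a$.

**Utilities.** Independently for each $q$ and each $v\in A_q$, put $v$ into a hidden set $O_q$ with probability $k/a$. Let $J_q=A_q\setminus O_q$, and define

$$F_q(S)=|S\cap A_q|+\frac2M|S|-\sum_{q'}\langle\phi_q,\phi_{q'}\rangle\,\big(|S\cap J_{q'}|-r\big)^+ .$$

The inner products are non-negative, so $F_q$ is submodular. For $v\notin S$, let $I(S,v)$ be the set of $q'$ with $v\in J_{q'}$ and $|S\cap J_{q'}|\ge r$. Then

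$$F_q(v|S)=\mathbf 1[v\in A_q]+\frac2M-\sum_{q'\in I(S,v)}\langle\phi_q,\phi_{q'}\rangle. \tag{12}$$

Suppose that $|S|\le s$. By (ii), $|I(S,v)|<L$. The term $q'=q$, if present, cancels the indicator. By (i), the other terms total at most $Lr/a\le1/M$. So the gain lies in $[1/M,2]$, and it is at least one if $v\in O_q$.

Define $h_q(S)=\frac12\min\{F_q(S),2k\}$ for $|S|\le s$, and $h_q(S)=k$ for larger sets. At $|S|=s$, we have $F_q(S)\ge s/M=2k$. The gain of $h_q$ is therefore zero for $|S|\ge s$. For $|S|<s$, it equals

$$\tfrac12\min\big\{F_q(v|S),\,(2k-F_q(S))^+\big\}.$$

These gains lie in $[0,1]$ and are non-increasing in $S$. Thus $h_q$ is MNN and submodular.

For $|S|\le k$, we have $F_q(S)\le2k$, so $h_q(S)=F_q(S)/2$. By (12), part (a) holds with

$$\theta_{S,v}=\frac12\Big(\sqrt a\,e_v+\frac2{M\sqrt a}\mathbf 1_V-\sum_{q'\in I(S,v)}\phi_{q'}\Big).$$

Its norm is at most $(\sqrt a+\sqrt b+L)/2$, which is below $\sqrt n$ for large $r$.

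**The optimum.** Choosing items from $O_q$ gives $h_q(S_q^*)\ge\frac12\min\{k,|O_q|\}$. The size $|O_q|$ has mean $k$ and variance at most $k$. Hence $\mathbb Eh_q(S_q^*)\ge(k-\sqrt k)/2\ge k/4$.

**The learner.** We give the learner extra information. Whenever it extends a user $q$'s set to $S$, reveal the bits $\mathbf 1[v\in O_{q'}]$ for $v\in S\cap A_{q'}$, both for $q'=q$ and for every $q'$ that is heavy for $S$. These bits determine $h_q(S)$, because the other penalty terms vanish. They therefore determine the feedback.

Histories only grow. By (ii), at most $Lk$ distinct bits are revealed on behalf of each user, and at most $LT$ overall. Which bit is revealed next depends only on earlier bits and the learner's randomness. Each new bit is thus one with conditional probability $k/a=1/(LM)$.

Every pair $(q,v)$ with $v\in S_q\cap O_q$ corresponds to a distinct revealed one. Consequently,

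$$\mathbb E\sum_q|S_q\cap O_q|\le T/M.$$

Keeping only the penalty term $q'=q$ gives

$$F_q(S_q)\le|S_q\cap O_q|+r+2k/M=|S_q\cap O_q|+3k/M.$$

It follows that $\mathbb E\sum_qh_q(S_q)\le2T/M\le\alpha T/8$. The expected benchmark is at least $\alpha T/4$, which proves (b). ∎
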